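# The Limits of the Polak–Messerli Condition and the Stability of Surjective Quadratic Maps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a constrained minimum at which the gradient of the cost vanishes. Polak and Messerli replaced the cost by its Hessian and the equality constraints by their gradients, and showed that the ray of decreasing cost misses the interior of the resulting range. We ask how far this survives when $k$ constraint gradients also vanish and are replaced by Hessians.

Suppose that no set constraint is active and that the other constraint gradients are independent. For $k\le 1$ the condition remains necessary. For $k=2$ it remains necessary with exactly one family of exceptions, modelled on the Hopf map. With that exception allowed for, no stronger necessary condition can be based on these derivatives when $k\le2$. For every $k\ge 3$ the condition fails, even for even polynomial data. With a half-plane as set constraint it already fails for $k=1$.

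The same arguments determine the exact dimensions for two properties of real homogeneous quadratic maps. Every surjective quadratic map onto $E^p$, $p\le 3$, is open at the origin and remains surjective under small quadratic perturbations, whatever the dimension of its domain. For every $n\ge p\ge 4$ there is a surjective quadratic map $E^n\to E^p$ with neither property.

---

**Introduction:** A necessary condition of optimality can often be read as saying that a certain ray stays out of the interior of the range of a map which approximates the cost and the constraints. Polak and Messerli [1] observed that this can hold even when the approximating map is nonlinear and its range is not convex. They considered the following problem.

**1. Problem:** Given continuously differentiable $f:E^n\to E^1$ and $r:E^n\to E^m$, and a set $\Omega\subset E^n$, minimize $f(x)$ subject to $r(x)=0$, $x\in\Omega$.

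We study a feasible point $\hat x$ at which the following degeneracy occurs.

**2. Assumption:** For some $k$ with $0\le k\le m$, the functions $f,r^1,\dots,r^k$ are twice continuously differentiable and their gradients vanish at $\hat x$. The Jacobian $A$ of $(r^{k+1},\dots,r^m)$ at $\hat x$ has rank $m-k$.

A twice continuously differentiable problem can be put in this form whenever the constraint Jacobian has rank $m-k$ and $\nabla f(\hat x)$ lies in the span of the constraint gradients. One adds a combination of the constraints to the cost and then recombines the constraints.

Let $N=\ker A$, and set

**3.** $$h(v)=-\tfrac12\,v^T\frac{\partial^2f}{\partial x^2}(\hat x)\,v,\qquad P^i(v)=\tfrac12\,v^T\frac{\partial^2r^i}{\partial x^2}(\hat x)\,v,\quad i=1,\dots,k .$$

Thus $h$ measures the decrease of the cost. In any dimension, let $R$ be the ray generated by $(-1,0,\dots,0)$. For a cone $C$ put

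**4.** $$L(C)=\{(-h(v),P(v),Av)\mid v\in C\}.$$

For $k=0$, Theorem (7) of [1] says that $R$ misses the interior of $L(C)$ if $\hat x$ is optimal and $C$ is a conical approximation to $\Omega$ at $\hat x$. No rank assumption is needed there. The only conical approximations we need are $C=E^n$ at an interior point of $\Omega$, and $C=\Omega$ at the vertex of a convex cone. In the first case we use the section

**5.** $$L=\{(-h(v),P(v))\mid v\in N\}\subset E^{k+1}.$$

If $R$ misses the interior of $L$, then it also misses the interior of $L(E^n)$. Our question is for which $k$ these conclusions remain necessary.

The usual treatments of degenerate constraints rely on regular zeros of $P$, that is, zeros at which its derivative is onto, or on the indices of combinations of the Hessians (see, for example, [2], [3], [4], [5]). A hypothesis on the range does not supply a regular zero. For instance, if $h=v_3^2$ and $P=(v_1^2-v_2^2,\,v_1v_2)$, then $R$ meets the interior of $L$, and $P$ has no regular zero. Moreover, the joint range of two quadratic forms is convex [6], but that of three need not be.

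Our question is tied to two others. The first is whether a surjective quadratic map is *stably surjective*, meaning that all nearby quadratic maps are surjective. The closest earlier work is that of Arutyunov and Zhukovskiy [7], [8]. They give sufficient conditions for stability, a canonical form for surjective maps $E^3\to E^3$, an inverse function theorem for even maps, and examples in which arbitrarily small perturbations destroy surjectivity. We rely on their abstracts for this description, and claim no priority for the existence of unstable maps or for the fragility of the particular map in (13b) below.

The second question is whether a surjective quadratic map is open at the origin. For bilinear maps this is a question of Rudin. Horowitz [9] gave a bilinear counterexample with six variables and four components. Downey [10] proved openness for bilinear maps onto spaces of dimension at most three, and showed that this does not extend to polynomials in general.

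We give a structure theorem for three quadratic forms in any number of variables. Together with one family of examples, it answers our question about (5) and determines all dimensions in which each of the other two questions has an affirmative answer.

**II. The Second-Order Condition with Degenerate Constraints:** Quadratic maps are always real and homogeneous. Let $V$ be a real vector space, $h$ a quadratic form on $V$, and $P:V\to E^2$ a quadratic map.

**6. Definition:** $(h,P)$ is a *Hopf pair* on $V$ if there are linearly independent linear forms $a,b^1,b^2$ such that, with $b=(b^1,b^2)$:

(i) $P(v)=a(v)\,b(v)$;

(ii) $h\le0$ on $\ker b$;

(iii) $h$ is positive definite on some two-dimensional subspace of $\ker a$.

The model is $(\|b\|^2-a^2,\,2ab)$ on $E^3$, which is the restriction of the Hopf map $E^4\to E^3$ to a hyperplane.

**7. Definition:** An *essential disc* is a continuous map $\varphi$ from a closed disc or rectangle $D\subset E^2$ into a finite dimensional subspace of $V$, such that $h\circ\varphi>0$ on $D$ and the loop $P\circ\varphi|_{\partial D}$ avoids the origin and has nonzero winding number about it.

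**8. Theorem:** If $(1,0,0)$ is an interior point of $(h,P)(V)$, then exactly one of the following holds: there is an essential disc, or $(h,P)$ is a Hopf pair.

We now return to the forms (3).

**9. Theorem:** Let $\hat x$ be a local solution of Problem (1) lying in the interior of $\Omega$, and let Assumption (2) hold with $k\le2$. Then either

(i) $R$ misses the interior of $L$, or

(ii) $k=2$ and $(h,P)$ is a Hopf pair on $N$.

If in addition $m=k$ and $r(\hat x+v)=r(\hat x-v)$ for small $v$, then (i) holds.

The next theorem shows that nothing more about these derivatives follows from optimality.

**10. Theorem:** Let $h:E^n\to E^1$ and $P:E^n\to E^k$ be quadratic, and let $A$ have full row rank. Suppose that (9i) or (9ii) holds. Then there are real analytic $f$ and $r$, satisfying Assumption (2) at $\hat x=0$ with these $h,P,A$, for which $0$ solves Problem (1) with $\Omega=E^n$.

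To show that the range of Theorem (9) cannot be enlarged, we introduce two maps. For $x\in E^4$ let

**11.** $$\begin{aligned}T(x)&=(x_1x_2,\;\;x_1x_3+x_2x_4,\;\;x_3^2-x_4^2),\\ c_1(x)&=x_1^2+x_2^2-x_3^2-x_4^2,\\ c_2(x)&=x_1^2+x_2^2-(x_3-x_4)^2+x_1x_3 .\end{aligned}$$

For $p\ge4$ define $Q_1,Q_2:E^p\to E^p$ by

**12.** $$Q_i(x,t)=\big(c_i(x)+\|t\|^2,\;T(x),\;x_3t\big),\qquad x\in E^4,\ t\in E^{p-4}.$$

Let $J$ denote rotation of $E^2$ through a right angle.

**13. Theorem:** In each of the following problems $m=k$, and the quadratic part of $(f,r)$ maps $\Omega$ onto $E^{k+1}$. Nevertheless the cost equals the squared norm on the feasible set, so the origin is the unique solution.

(a) $k=1$, $\Omega=\{x\in E^2\mid x_2\ge0\}$, $f=x_2^2-x_1^2$, $r=x_1x_2+x_1^3$.

(b) $k=2$, $\Omega=E^1\times E^2$, $f(a,b)=a^2-\|b\|^2$, $r(a,b)=ab+\|b\|^2Jb$.

(c) $k\ge3$, $\Omega=E^{k+1}$, and $(f,r)$ is the map $Q_1$ with $p=k+1$, except that the component $x_1x_2$ is replaced by $x_1x_2-x_3^3x_4$.

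Example (a) shows that the general set constraint allowed in [1] is incompatible with even one Hessian among the constraints. Example (c) has even data, so it shows that the last assertion of Theorem (9) also stops at $k=2$.

**III. Surjective Quadratic Maps:** Quadratic perturbations are even, and for even perturbations the Hopf pairs cause no difficulty. This gives a result without exceptions.

**14. Theorem:** Let $V$ be a real normed space and $Q:V\to E^p$ a surjective quadratic map, with $p\le3$. There are a finite dimensional subspace $W$ and constants $\delta,M>0$ with the following property. If $Q':W\to E^p$ is quadratic and $\|Q'(v)-Q(v)\|\le\delta\|v\|^2$ on $W$, then for every $y\in E^p$ there is a $v\in W$ with

$$Q'(v)=y,\qquad \|v\|\le M\|y\|^{1/2}.$$

In particular, $Q$ is stably surjective and open at the origin.

A bilinear map is a quadratic map on a product space, so Theorem (14) contains the real case of the open mapping theorem of [10]. The next theorem covers all remaining dimensions, since no polynomial map $E^n\to E^p$ is onto when $n<p$.

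**15. Theorem:** For every $p\ge4$, the maps $Q_1,Q_2:E^p\to E^p$ of (12) are surjective but not stably surjective. The map $Q_1$ vanishes only at the origin, and $Q_2$ is not open at the origin. Consequently, for $n\ge p\ge1$ the following are equivalent:

(i) every surjective quadratic map $E^n\to E^p$ is stably surjective;

(ii) every surjective quadratic map $E^n\to E^p$ is open at the origin;

(iii) $p\le3$.

For perturbations which need not be even, we obtain an exact local solvability theorem.

**16. Theorem:** For a surjective quadratic map $Q:E^n\to E^3$ the following are equivalent.

(i) For every continuous $F$ with $F(x)=Q(x)+o(\|x\|^2)$, the equation $F(x)=y$ has, for all small $y$, a solution with $\|x\|=O(\|y\|^{1/2})$.

(ii) No invertible linear change of coordinates in $E^3$ turns $Q$ into a Hopf pair.

**IV. Conclusions:** Under Assumption (2), and with no active set constraint, the Polak–Messerli condition extends to two degenerate constraints, the Hopf pairs being the only exceptions. The extended condition uses all the information in the derivatives involved. The condition does not extend to three or more degenerate constraints, or to one degenerate constraint together with a general set constraint. We offer no replacement for it in those cases. The same boundary, between three quadratic forms and four, governs both stable surjectivity and openness at the origin.

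**References:**

1. E. Polak and E. J. Messerli, "Second Order Conditions of Optimality for Constrained Optimization Problems in Finite Dimensional Spaces," Memorandum ERL-M224, University of California, Berkeley, 1967.

2. E. R. Avakov, "Extremum Conditions for Smooth Problems with Equality-Type Constraints," USSR Comput. Math. Math. Phys., Vol. 25, No. 3, 1985, pp. 24–32.

3. A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, Berlin, 2004, Chapter 20.

4. A. V. Arutyunov and D. Yu. Karamzin, "Regular Zeros of Quadratic Maps and Their Application," Sb. Math., Vol. 202, No. 6, 2011, pp. 783–806.

5. E. R. Avakov, A. V. Arutyunov and D. Yu. Karamzin, "An Investigation of Smooth Maps in a Neighbourhood of an Abnormal Point," Izv. Math., Vol. 78, No. 2, 2014.

6. L. L. Dines, "On the Mapping of Quadratic Forms," Bull. Amer. Math. Soc., Vol. 47, 1941, pp. 494–498.

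7. A. V. Arutyunov and S. E. Zhukovskiy, "On Surjective Quadratic Mappings," Math. Notes, Vol. 99, No. 2, 2016, pp. 192–195.

8. A. V. Arutyunov and S. E. Zhukovskiy, "Properties of Surjective Real Quadratic Maps," Sb. Math., Vol. 207, No. 9, 2016, pp. 1187–1214.

9. C. Horowitz, "An Elementary Counterexample to the Open Mapping Principle for Bilinear Maps," Proc. Amer. Math. Soc., Vol. 53, 1975, pp. 293–294.

10. L. Downey, "A Fundamental Property of Bilinear Operators," Missouri J. Math. Sci., Vol. 32, No. 2, 2020, pp. 128–137.

11. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

## Appendix: Proof of Theorems (8), (9), (10), (13), (14), (15) and (16)

We write $q(u,v)$ for the symmetric bilinear map associated with a quadratic map $q$, so that $q(u,u)=q(u)$. Three elementary observations are used repeatedly.

(A) If a quadratic form $q$ is positive at $u$ and $v$, then it is positive on at least one of the segments $[u,v]$, $[u,-v]$. Indeed, choose the sign of $v$ so that $q(u,v)\ge0$.

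(B) If a quadratic form has opposite signs at $u$ and $v$, then its restriction to $[u,v]$ has a simple root in the interior of the segment.

(C) Let $\xi$ be a regular zero of $P:V\to E^2$, so that $P(\xi)=0$ and $P(\xi,\cdot)$ is onto. Take a small disc about $0$ in a plane on which $P(\xi,\cdot)$ is bijective. On its boundary, $u\mapsto P(\xi+u)$ has winding number $\pm1$. If $h(\xi)>0$, this gives an essential disc.

### Theorem (8)

For a Hopf pair and $\varepsilon\ne0$, the map $P+\varepsilon Jb=(aI+\varepsilon J)b$ vanishes only on $\ker b$, hence nowhere on $\{h>0\}$. An essential disc would force such a zero for small $\varepsilon$. So the alternatives exclude each other.

By hypothesis,

**17.** for every sufficiently small $\eta\in E^2$ there is a $z$ with $h(z)=1$ and $P(z)=\eta$.

In particular, every nontrivial combination of $P^1,P^2$ takes both signs. We may replace $(P^1,P^2)$ by any basis $(g,q)$ of their span, since this affects neither the hypothesis nor the alternatives.

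Fix $x$ with $h(x)=1$ and $P(x)=0$. If $P(x,\cdot)$ has rank two, (C) applies. We treat the other two ranks in turn.

*Rank zero.* Here $P(x+\varepsilon v)=\varepsilon^2P(v)$. It is therefore enough to find a disc $\varphi$ on whose boundary $P$ has nonzero winding number, without regard to $h$. Then $x+\varepsilon\varphi$ is essential for small $\varepsilon$.

By (17), choose $u,v$ with $q(u)=q(v)=0$ and $g(u)<0<g(v)$. We may assume $q(u,\cdot)\neq0$. Otherwise (B) gives a $w$ with $q(w)=0$ and $q(w,\cdot)\ne0$, and we add a small multiple of $w$ to $u$. Scale so that $g(u)=-1$ and $g(v)=1$.

If $q(u,v)\ne0$, scale $q$ so that $q(u,v)=1$, and subtract a multiple of $q$ from $g$ so that $g(u,v)=0$. Then
$$(g,q)(sv+tu)=(s^2-t^2,\,2st),$$
which has winding number two on the unit circle.

If $q(u,v)=0$, then $q$ vanishes on the plane spanned by $u$ and $v$. By (B), $g$ has simple roots in $[u,v]$ and in $[u,-v]$. These two roots span the plane, so one of them, $\xi$, satisfies $q(\xi,\cdot)\ne0$. On the plane, $q(\xi,\cdot)$ vanishes and $g(\xi,\cdot)$ does not. Hence $\xi$ is a regular zero, and (C) supplies the disc.

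*Rank one.* Choose the basis so that $g(x,\cdot)=0$ and $a:=q(x,\cdot)\ne0$. Let $H=\ker a$, and note that $x\in H$. Choose $e$ with $a(e)=1$. Replacing $e$ by $e-\frac12q(e)x$, we also have $q(e)=0$.

With $H_0=\{u\in H\mid q(u,e)=0\}$ we have $H=\operatorname{span}\{x\}\oplus H_0$, and $P(sx+u)=P(u)$ for $u\in H_0$. For $u\in H_0$ put
$$\psi(u)=x+u-\tfrac12q(u)\,e .$$
Direct expansion gives

**18.** $$q(\psi(u)+se)=2s,\qquad g(\psi(u))=g(u)-q(u)\,g(u,e)+\tfrac14q(u)^2g(e).$$

We claim:

**19.** If $g\circ\psi$ takes both signs arbitrarily near $0$ in a finite dimensional subspace of $H_0$, then there is an essential disc.

To see this, choose $u_-,u_+$ with $g(\psi(u_-))<0<g(\psi(u_+))$ in a ball of that subspace on which $h\circ\psi>0$. Let
$$\varphi(t,s)=\psi\big((1-t)u_-+tu_+\big)+se,\qquad 0\le t\le1,\ |s|\le\sigma .$$
For small $\sigma$, $h\circ\varphi>0$, and $g\circ\varphi$ is negative on the side $t=0$ and positive on the side $t=1$. By (18), the linear homotopy from $(g,q)\circ\varphi$ to $(2t-1,2s)$ has no zero on the boundary. The winding number is therefore $\pm1$, which proves (19).

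There are now four cases.

*Case 1: $g$ takes both signs on $H$.* Then it does so on $H_0$. By (18), $g(\psi(\tau u))=\tau^2g(u)+O(\tau^3)$, so (19) applies.

*Case 2: $g$ is semidefinite and not identically zero on $H$.* Changing the sign of $g$ if necessary, assume that $g\ge0$ on $H$, and take $v\in H$ with $g(v)=1$. Replace $q$ by $q-q(v)g$, which leaves $a$ unchanged. Then
$$q(sx+tv)=0,\qquad g(sx+tv)=t^2 .$$
Since $h(x)=1$, the form $\tilde h=h+\mu g$ is positive definite on $\operatorname{span}\{x,v\}$ for some large $\mu$. By (17) there is a $z$ with
$$q(z)=0,\qquad g(z)<0,\qquad \tilde h(z)>0 .$$
As $g\ge 0$ on $H$, we have $a(z)\ne0$. Set
$$w=v-\frac{q(z,v)}{a(z)}\,x .$$
Then $q(w)=q(z,w)=0$, $g(w)=1$, $a(w)=0$ and $\tilde h(w)>0$. By (A), after changing the sign of $w$ if necessary, $\tilde h>0$ on $[z,w]$.

The form $q$ vanishes on this segment, and by (B) $g$ has a simple root $\xi=(1-t)z+tw$ with $0<t<1$. Thus $P(\xi)=0$ and $h(\xi)=\tilde h(\xi)>0$. Moreover,
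$$g(\xi,w-z)\ne0,\qquad q(\xi,w-z)=0,\qquad q(\xi,x)=(1-t)a(z)\ne0 .$$
So $\xi$ is a regular zero, and (C) applies.

*Case 3: $g$ vanishes on $H$ and $q$ does not.* The linear form $g(\cdot,e)$ is not zero on $H_0$, since otherwise $g=g(e)a^2$ would be semidefinite. The form $q$ is not zero on $H_0$ either. A product of nonzero polynomials is nonzero, so $q(u)g(u,e)\neq0$ for some $u\in H_0$. By (18),
$$g(\psi(\tau u))=-\tau^3q(u)g(u,e)+O(\tau^4).$$
This changes sign at $\tau=0$, and (19) applies.

*Case 4: $P$ vanishes on $H$.* Then $P=ab$ for a linear map $b:V\to E^2$. The forms $a,b^1,b^2$ are independent, since otherwise a nontrivial combination of $P^1,P^2$ would be a multiple of $a^2$.

Suppose that $h(\xi)>0$ for some $\xi\in\ker b$. By independence we can move $\xi$ slightly within $\ker b$ so that $a(\xi)\ne0$. Then $P(\xi,\cdot)=\frac12a(\xi)b$ is onto, and (C) applies. We may therefore assume (6ii), and it remains to prove (6iii).

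Let $U=\{u\in H\mid h(u)>0\}$. We first show that

**20.** $$b(U)=E^2\setminus\{0\}.$$

By (6ii), $0\notin b(U)$. Given $y\ne0$, use (17) to find $z_\pm$ with $h(z_\pm)=1$ and $P(z_\pm)=\pm\varepsilon y$, where $\varepsilon>0$. Both $b(z_+)$ and $b(z_-)$ are multiples of $y$. By (A) we may assume $h>0$ on $[z_+,z_-]$.

Along this segment $P=ab$ is a multiple of $y$ whose coefficient changes sign, so $P(u)=0$ at some point $u$ of it. By (6ii), $b(u)\ne0$, and hence $a(u)=0$. Thus $u\in U$, and $b(u)$ is a nonzero multiple of $y$. Since $U$ is invariant under nonzero scalings, (20) follows.

Suppose now that (6iii) fails. Then $h\le0$ on $H_1=\{u\in H\mid h(x,u)=0\}$, so $\sqrt{-h}$ is a seminorm on $H_1$. Hence $U=\Gamma\cup(-\Gamma)$, where
$$\Gamma=\{u\in U\mid h(x,u)>0\}=\{sx+u_1\mid u_1\in H_1,\ s>\sqrt{-h(u_1)}\}$$
is convex.

The set $b(\Gamma)$ is convex and omits $0$, so it is disjoint from $-b(\Gamma)$. It is open, because $b$ maps $H$ onto $E^2$ and $\Gamma$ is defined in $H$ by strict polynomial inequalities. By (20), the connected set $E^2\setminus\{0\}$ is then the union of two disjoint nonempty open sets. This contradiction proves (6iii). ∎

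### Theorem (9)

We first record the form in which Theorem (8) is used.

**21. Lemma:** Let $k\le2$, let $(h,P):V\to E^1\times E^k$ be quadratic, and let $(1,0)$ be an interior point of its range. There are a number $\delta>0$ and a compact set $K$ in a finite dimensional subspace, with $h>0$ on $K$, for which the following holds.

(i) If $(h,P)$ is not a Hopf pair, every continuous $G:K\to E^k$ with $\|G-P\|\le\delta$ on $K$ has a zero.

(ii) If $(h,P)$ is a Hopf pair, then $K=-K$, and every such $G$ which is even has a zero.

*Proof.* For $k=0$, take one point at which $h>0$. For $k=1$, take points with $h=1$ at which $P$ has opposite signs, join them by (A), and use the intermediate value theorem. For $k=2$, if there is an essential disc, take its image. The winding number persists under small perturbations and forces a zero.

By Theorem (8), only Hopf pairs remain. Identify $E^2$ with the complex plane. By (6ii), $b$ is bijective on the plane in (6iii). Let $u(\theta)$ be the point of that plane with $b(u(\theta))=\exp(i\theta)$. Choose $e$ with $a(e)=1$ and $b(e)=0$, and put
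$$K=\{u(\theta)+se\mid \theta\in E^1,\ |s|\le\sigma\},$$
with $\sigma>0$ so small that $h>0$ on $K$. Then $K=-K$ and $P(u(\theta)+se)=s\exp(i\theta)$. Let $\delta=\sigma/2$.

Suppose that $G$ is even, lies within $\delta$ of $P$, and has no zero. On the strip $E^1\times[-\sigma,\sigma]$ choose a continuous argument $\Theta(\theta,s)$ of $G(u(\theta)+se)$. By evenness and connectedness there is a fixed integer $j$ with
$$\Theta(\theta+\pi,-s)-\Theta(\theta,s)=2\pi j .$$
Applying this twice gives $\Theta(2\pi,\sigma)-\Theta(0,\sigma)=4\pi j$. But on $s=\sigma$ the map $G$ stays within $\sigma/2$ of $\sigma\exp(i\theta)$, so this increment is $2\pi$. This is a contradiction. ∎

Now suppose that $R$ meets the interior of $L$. Since $L$ is a cone, $(1,0)$ is interior to $(h,P)(N)$. Take $K\subset N$ and $\delta$ from Lemma (21).

The implicit function theorem gives a continuous map $\chi(v)=\hat x+v+o(\|v\|)$, defined near $0$ in $N$, on which $r^{k+1},\dots,r^m$ vanish. If $m=k$, take $\chi(v)=\hat x+v$. The gradients of $f,r^1,\dots,r^k$ vanish at $\hat x$. Hence, uniformly on $K$ as $\tau\downarrow0$,
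$$G_\tau(v):=\tau^{-2}(r^1,\dots,r^k)(\chi(\tau v))\to P(v),\qquad \tau^{-2}\big(f(\chi(\tau v))-f(\hat x)\big)\to-h(v).$$

If $(h,P)$ is not a Hopf pair on $N$, then $G_\tau$ has a zero $v_\tau\in K$ for every small $\tau$. The points $\chi(\tau v_\tau)$ tend to $\hat x$, and for small $\tau$ they are feasible and have lower cost. This contradicts local optimality. Under the additional hypothesis of the theorem, $G_\tau$ is even, and the same contradiction arises for Hopf pairs. ∎

### Theorem (10)

In both cases take $f=-h$ and $(r^{k+1},\dots,r^m)(x)=Ax$. We must define $r'=(r^1,\dots,r^k)$.

Suppose that (9i) holds. If $k=0$, it says that $h\le0$ on $N$, and we are done. Otherwise consider
$$S=\{\eta\in E^k\mid(1,\eta)\notin(h,P)(N)\}.$$
This set is semialgebraic by the Tarski–Seidenberg theorem. It has $0$ in its closure, since otherwise homogeneity would make $(1,0)$ interior to $(h,P)(N)$.

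The curve selection lemma [11, Proposition 8.1.13] states that, for a semialgebraic set $S$ with $0$ in its closure, there is an analytic curve $\kappa:(-1,1)\to E^k$ with $\kappa(0)=0$ and $\kappa((0,1))\subset S$. Put
$$r'(x)=P(x)-h(x)\,\kappa\!\left(\frac{\|x\|^2}{1+\|x\|^2}\right)=P(x)+O(\|x\|^4).$$
If a feasible $x$ had $h(x)>0$, then $v=x/\sqrt{h(x)}\in N$ would satisfy $h(v)=1$ and $P(v)\in S$, which is impossible. So $f\ge0$ on the feasible set.

Suppose that (9ii) holds. Extend $b$ linearly to $E^n$ and put $r'=P+\|b\|^2Jb$. On $N$ this equals $(aI+\|b\|^2J)b$, which vanishes only where $b=0$. There $f\ge0$ by (6ii). ∎

### Theorem (13)

In (a), $r=x_1(x_2+x_1^2)$, so feasibility forces $x_1=0$. The quadratic part $(x_2^2-x_1^2,\,x_1x_2)$ is complex squaring up to a linear change of coordinates, and so it maps the closed half-plane onto $E^2$.

In (b), feasibility forces $b=0$. To attain a given value of the quadratic part, restrict $b$ to a suitable line and use complex squaring again.

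For (c) we prove two lemmas, which also serve for Theorem (15).

**22. Lemma:** The maps $Q_1$ and $Q_2$ are surjective.

*Proof.* First let $\alpha\le0$ and $\rho=\sqrt{-\alpha}$, and let $\beta,\gamma$ be arbitrary. We construct a continuous path in $T^{-1}(\alpha,\beta,\gamma)$, defined on an open interval, such that:

(I) at the initial end, $x_1^2+x_2^2\to\infty$ while $x_3,x_4$ stay bounded;

(II) at the final end, $x_3,x_4\to+\infty$ and $(x_1,x_2)\to(-\rho,\rho)$.

The substitution $x\mapsto(-x_2,-x_1,x_4,x_3)$ preserves (I) and (II), and changes $(\alpha,\beta,\gamma)$ to $(\alpha,-\beta,-\gamma)$. So we may assume $\gamma\ge0$.

*Case $\alpha<0$, $\gamma>0$.* For $v>\beta$, let $x_3+ix_4$ be the square root, with positive real part, of $\gamma+2iv(\beta-v)/\alpha$. Put
$$x_1=(\beta-v)/x_3,\qquad x_2=\alpha/x_1 .$$
Then $x_3^2-x_4^2=\gamma$, $x_1x_3=\beta-v$ and $x_2x_4=v$, so $T(x)=(\alpha,\beta,\gamma)$. As $v\downarrow\beta$, we have $(x_3,x_4)\to(\sqrt\gamma,0)$ and $x_2\to\infty$. As $v\to\infty$, both $x_3$ and $x_4$ are asymptotic to $v/\rho$, which gives (II).

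*Case $\alpha<0$, $\gamma=0$.* Take $x_3=x_4=v>0$, and let $x_1<0<x_2$ be the roots of $\lambda^2-(\beta/v)\lambda+\alpha$. Then (II) holds as $v\to\infty$. If $\beta\ne0$, (I) holds as $v\downarrow0$. If $\beta=0$, the path tends to $(-\rho,\rho,0,0)$ as $v\downarrow0$, and we prolong it backwards along $(\alpha/\lambda,\lambda,0,0)$, $\lambda\ge\rho$.

*Case $\alpha=0$.* Take $x=(0,\beta/v,\sqrt{\gamma+v^2},v)$ for $v>0$. If $\beta=0$, prolong the path backwards along $(0,\lambda,\sqrt\gamma,0)$, $\lambda\ge0$.

This completes the construction.

Now let $(y^0,\alpha,\beta,\gamma,y')\in E^p$ be arbitrary. If $\alpha<0$, use the path just constructed. If $\alpha\ge0$, take the path for $(-\alpha,\beta,\gamma)$ and change the signs of $x_2$ and $x_4$. In either case the path lies in $T^{-1}(\alpha,\beta,\gamma)$, and $c_1,c_2\to+\infty$ at its initial end.

At the final end $x_3\to+\infty$ and $c_1\to-\infty$. Also $c_2\to-\infty$. For $\alpha<0$ this is because $x_1x_3\to-\infty$. For $\alpha\ge0$ it is because eventually $(x_3-x_4)^2\ge x_3^2$, while $x_1,x_2$ stay bounded.

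Thus $c_i(x)=y^0$ somewhere on the path. If $y'=0$, or if $p=4$, this point with $t=0$ is a preimage. Otherwise, the function $x_3^2\,(y^0-c_i(x))$ vanishes at that point and tends to $+\infty$ at the final end. At some point it therefore equals $\|y'\|^2>0$. There $x_3\ne0$, and $t=y'/x_3$ satisfies $c_i(x)+\|t\|^2=y^0$ and $x_3t=y'$. ∎

**23. Lemma:** Let $\varepsilon>0$ and $j\in\{1,3\}$. In $Q_i$, replace the component $x_1x_2$ by $x_1x_2-\varepsilon x_3^jx_4$. Wherever all components of the new map except the first vanish, the first equals $\|(x,t)\|^2$.

*Proof.* At such a point $x_4=\sigma x_3$ with $\sigma=\pm1$. If $x_3\ne0$, then $x_1=-\sigma x_2$, and
$$x_1x_2-\varepsilon x_3^jx_4=-\sigma\,(x_2^2+\varepsilon x_3^{j+1})\ne0 .$$
Hence $x_3=x_4=0$, and the first component is $x_1^2+x_2^2+\|t\|^2$. ∎

Part (c) follows from Lemma (22) and from Lemma (23) with $j=3$, $\varepsilon=1$. ∎

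### Theorem (14)

It suffices to treat $p=3$. For smaller $p$, adjoin $3-p$ components, each the product of two new variables, and project the resulting subspace and solutions back to $V$.

Fix a unit vector $y$. Choose linear coordinates in $E^3$ in which $y=(1,0,0)$, and write $Q=(h,P)$. Let $K_y$ and $\delta_y$ be given by Lemma (21), and let $h\ge2c_y>0$ on $K_y$.

Suppose that $y'=(y^0,\eta)$ lies in a sufficiently small neighborhood $U_y$ of $y$, and that the quadratic map $Q'=(h',P')$ is sufficiently close to $Q$ on $K_y$. Then $\frac12\le y^0\le2$, $h'\ge c_y$ on $K_y$, and the even map
$$G=P'-h'\,\eta/y^0$$
lies within $\delta_y$ of $P$ on $K_y$. By either part of Lemma (21), $G$ has a zero $\xi\in K_y$. Therefore
$$Q'\Big(\xi\sqrt{y^0/h'(\xi)}\Big)=y',$$
and this preimage has norm at most $\sqrt{2/c_y}\,\max_{K_y}\|\cdot\|$.

Finitely many of the sets $U_y$ cover the unit sphere. Let $W$ be the span of the corresponding sets $K_y$. This gives $\delta$ and $M$ for all unit vectors, and homogeneity gives the assertion for every right-hand side. ∎

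### Theorem (15)

Surjectivity is Lemma (22). By Lemma (23) with $j=1$, there are quadratic maps arbitrarily close to $Q_i$ which omit $(-1,0,\dots,0)$.

Suppose that $Q_1(x,t)=0$. If $x_3\ne0$, then $T(x)=0$ gives $x_1=x_2=0$ and $x_4^2=x_3^2$. Also $t=0$, so the first component is $-2x_3^2\neq0$. Hence $x_3=x_4=0$, and the first component is $\|(x,t)\|^2$. So $(x,t)=0$.

Next suppose that $Q_2(x,t)=(-1,-\eta^2,0,\dots,0)$, where $0<\eta<1$. If $x_3=0$, then $x_4=0$ and the first component is nonnegative. So $x_3\neq0$, and it follows that $t=0$, $x_4=\sigma x_3$ and $x_1=-\sigma x_2$, with $\sigma=\pm1$. The equation $x_1x_2=-\eta^2$ forces $\sigma=1$ and $|x_1|=\eta$. The first component now gives
$$2\eta^2+x_1x_3=-1,$$
whence $|x_3|>1/\eta$.

If $Q_2$ were open at the origin, homogeneity would place every bounded subset of $E^p$ in the image of some ball. The last inequality rules this out.

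For $n>p$, adjoin variables on which the map does not depend. Together with Theorem (14), this proves the equivalence of (i), (ii) and (iii). ∎

### Theorem (16)

If $Q=(h,P)$ is a Hopf pair in some coordinates, then $F=(h,\,P+\|b\|^2Jb)$ omits every point $(\tau,0,0)$ with $\tau>0$. So (i) implies (ii).

Assume (ii). Fix a unit vector $y$, and choose coordinates in which $y=(1,0,0)$. Theorem (8) gives an essential disc $\varphi$. Dividing it by $\sqrt{h\circ\varphi}$ does not change the winding number, so we may assume $h\circ\varphi=1$.

On $[\frac12,\frac32]\times D$ put $\Phi(s,\zeta)=\sqrt s\,\varphi(\zeta)$. Then
$$Q(\Phi(s,\zeta))=\big(s,\;sP(\varphi(\zeta))\big).$$
The linear homotopy from this map to $(s,P(\varphi(\zeta)))$ avoids $y$ on the boundary. Its Brouwer degree at $y$ is therefore, up to sign, the nonzero winding number of the disc. Hence every continuous map sufficiently close to $Q$ on the image of $\Phi$ attains there all values in a fixed neighborhood of $y$.

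Cover the unit sphere by finitely many such neighborhoods, and let a ball $B$ of radius $M$ about $0$ contain the corresponding images. As $\tau\downarrow0$, the maps $v\mapsto\tau^{-2}F(\tau v)$ converge to $Q$ uniformly on $B$. So for every small $\tau$, each vector of norm $\tau^2$ has a preimage under $F$ of norm at most $M\tau$. Since also $F(0)=0$, this proves (i). ∎
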